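\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\R{\mathcal{R}}

\begin{document}

\title{Bounded Underapproximations by Pumping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a known theorem: every context-free language
effectively contains a bounded context-free language with the same Parikh
image. A parse tree can be built by inserting pumps taken from a fixed finite
set. We insert all copies of a pump at a single node, at the moment when that
pump is first used. This preserves the Parikh image and leaves a word made of
boundedly many periodic pieces. The bounding expression $w_1^*\cdots w_k^*$ is
given by one formula. The proof applies to arbitrary context-free grammars and
uses neither Newton's iteration nor Parikh's theorem. The only result it quotes
is closure under intersection with regular languages. As an application, for
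grammars in Chomsky normal form with $n$ variables over a fixed alphabet of at
least two letters, the smallest bounding expression has size $2^{\Theta(n)}$ in
the worst case.
\end{abstract}

\section{Introduction}

Whether two context-free languages share a word is undecidable, and this is a
basic obstacle to verifying concurrent recursive programs. The question becomes
decidable if one of the two languages is \emph{bounded}, that is, contained in
$w_1^*\cdots w_k^*$ for some words $w_1,\ldots,w_k$ \cite{GS}. One can
therefore look for bugs inside a bounded subset of the executions, provided
this subset is rich enough.

The \emph{Parikh-boundedness} theorem supplies such a subset. It says that a
context-free language $L$ has a bounded context-free subset containing a
permutation of each word of $L$. The theorem goes back to Latteux and Leguy
\cite{LL79} and Blattner and Latteux \cite{BL81}. Ganty, Majumdar and Monmege
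\cite{GMM} gave an explicit construction and applied it to multithreaded
programs and to recursive counter machines. This paper makes two contributions.

\smallskip\noindent
{\bf An elementary construction.}
We prove the theorem, effectiveness included, from three lemmas of a few lines
each. The first is the argument of the ordinary pumping lemma: every parse tree
arises from a small one by inserting small pumps $X\Rightarrow^* uXv$. The
second says that all $k$ copies of a pump can be inserted together, which adds
just two factors $u^k$ and $v^k$ to the word. The third says that each added
factor increases the number of periodic pieces by at most two. There are
finitely many small pumps, so the number of pieces is bounded.

\smallskip\noindent
{\bf Size of the bounded language.}
By discarding redundant pumps we get an expression $w_1^*\cdots w_k^*$ of size
$2^{O(n|\Sigma|\log s)}$, for a grammar over $\Sigma$ with $n$ variables and
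right-hand sides of length at most $s$, where $s\geq 2$. Over two letters the
exponential dependence on $n$ is already unavoidable. The proof of the main
theorem does not depend on this part.

\smallskip\noindent
{\bf Related Work.}
The proof in \cite{GMM} has two stages. The first replaces $L$ by an iterated
substitution of linear languages, relying on a convergence theorem for Newton's
iteration over commutative semirings \cite{EKL07}; see
\cite[Lem.~2.1]{EGKL} for a combinatorial counterpart. The second starts from
Parikh's theorem and treats in turn powers of a language, regular languages,
linear languages, substitutions and iterated substitutions. Our proof needs
neither stage. This comparison is with the arXiv version of \cite{GMM}. We have
not consulted its journal version or the texts of \cite{LL79,BL81}, from which,
according to \cite{GMM}, an explicit construction is hard to extract.

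Closest in technique are the proofs of Parikh's theorem by Sin'ya \cite{Sinya}
and Rubtsov \cite{Rubtsov}. Unlike the classical proofs
\cite{Parikh,Goldstine}, they do not classify trees by their sets of variables
and need no strengthened pumping lemma. Our Lem.~\ref{lem:build} is the
decomposition they use, which Sin'ya attributes to Takahashi \cite{Takahashi}.
Malcher and Pighizzini \cite{MP} use it too, for languages that are already
bounded. Sin'ya and Rubtsov also observe that one copy of each pump is enough
to make all later insertions possible (see \cite[Lem.~5]{Rubtsov}), and this
observation underlies our Lem.~\ref{lem:group}. They conclude semilinearity,
for which the position of the other copies is irrelevant. What we add is to
stack the copies at one node and to follow the shape of the resulting word.

Two further ideas have precedents. Gathering equal cycles is a familiar way to
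normalize runs of finite automata (see, e.g., \cite{KT}). Counting the periodic
pieces of a word is familiar from Shirshov's theorem, from which Restivo and
Reutenauer \cite{RR} derived a sufficient condition for Parikh-boundedness. We
use no result of these two papers.

\section{Preliminaries}

Fix a finite non-empty alphabet $\Sigma$. A word $y$ is a \emph{factor} of
every word of the form $xyz$. Following \cite{GMM}, we call
$w_1^*\cdots w_k^*$, where $w_1,\ldots,w_k\in\Sigma^*$, an \emph{elementary
bounded language}. Its subsets are called \emph{bounded}.

\smallskip\noindent
{\bf Parikh Image.}
The vector $\Pi(w)$ records how often each letter occurs in the word $w$. For a
language $L$ we put $\Pi(L)=\{\Pi(w)\mid w\in L\}$. Two words are
\emph{Parikh-equivalent} if they have the same image under $\Pi$.

\smallskip\noindent
{\bf Context-free Languages.}
Fix a context-free grammar $G=(\X,\Sigma,\delta)$ with $n=|\X|$ variables, a
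finite set $\delta$ of productions and an initial variable $S$. No normal form
is assumed.

By a \emph{tree} we mean a finite derivation tree of $G$ whose leaves may carry
variables. Its root and its inner nodes are labeled by variables. The children
of an inner node labeled $X$ spell $\alpha$ for some production $X\to\alpha$,
with a single leaf $\varepsilon$ when $\alpha$ is empty. The \emph{yield} of a
tree is the word spelled by its leaves, and its \emph{height} is the largest
number of edges on a path from the root to a leaf. A \emph{parse tree} is a
tree with root $S$ and yield in $\Sigma^*$. The language $L$ generated by $G$
is the set of yields of parse trees.

\smallskip\noindent
{\bf Proof Plan.}
Our goal is Theorem~1 of \cite{GMM}.

\begin{theorem}\label{th:main}
From a context-free grammar for a language $L$ one can compute a context-free
grammar for a bounded language $L'\subseteq L$ with $\Pi(L')=\Pi(L)$.
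\end{theorem}

As in \cite{GMM}, it is enough to solve the following problem.

\begin{problem}\label{pb:main}
From $G$, construct an elementary bounded language $B$ such that each word of
$L$ is Parikh-equivalent to a word of $L\cap B$.
\end{problem}

Indeed, the intersection of a context-free language with a regular language is
effectively context-free \cite{HU79}, so we can then take $L'=L\cap B$. We
rearrange parse trees in Sect.~\ref{sec:rearrange} and read off $B$ in
Sect.~\ref{sec:construct}. Section~\ref{sec:size} deals with the size of $B$.

\section{A Parikh-Equivalent Rearrangement}\label{sec:rearrange}

A \emph{pump} is a tree $p$ with root $X\in\X$ and yield $uXv$, where
$u,v\in\Sigma^*$. It can be \emph{inserted} into any parse tree $t$ in which
$X$ occurs: detach the subtree at a node labeled $X$, put $p$ in its place, and
reattach the subtree at the leaf $X$ of $p$. The result is a parse tree with
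two evident properties.
\begin{description}
\item[(I1)] Its variables are those of $t$ together with those of $p$.
\item[(I2)] Its yield is $xuyvz$, for some factorization $xyz$ of the yield of
$t$.
\end{description}
Stacking $k\geq1$ copies of $p$ gives a pump $p^k$, which has yield $u^kXv^k$
and the same variables as $p$.

Let $\T$ be a set of parse trees and pumps. A tree is \emph{built from} $\T$ if
it arises from a parse tree in $\T$ by zero or more insertions of pumps in
$\T$. Call a tree \emph{small} if its height is at most $n+1$, and let $\T_G$
consist of all small parse trees and all small pumps. Since $\delta$ is finite,
$\T_G$ is finite and can be listed.

\begin{lemma}\label{lem:build}
Every parse tree $t$ is built from $\T_G$.
\end{lemma}
\begin{proof}
We use induction on the number of nodes. If $t$ is small, we are done.
Otherwise $t$ has a subtree of height exactly $n+1$. A longest path down this
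subtree has $n+1$ inner nodes, so two of them, $\mu$ above $\nu$, carry the
same variable. The subtree at $\mu$, with everything strictly below $\nu$
deleted, is a small pump $p$. Replacing the subtree at $\mu$ by the subtree at
$\nu$ gives a parse tree $t'$ with fewer nodes. By induction $t'$ is built from
$\T_G$, and inserting $p$ into $t'$ at $\nu$ restores $t$.
\qed
\end{proof}

\begin{lemma}\label{lem:group}
Let $t$ arise from a parse tree $t_0$ by a sequence of insertions. Let
$q_1,\ldots,q_r$ be the distinct pumps used, in order of first use, and let
$q_j$ be used $k_j$ times. Then $q_1^{k_1},\ldots,q_r^{k_r}$ can be inserted
one after the other, starting from $t_0$, and the resulting yield is
Parikh-equivalent to that of $t$.
\end{lemma}
\begin{proof}
Before the first use of $q_j$, only copies of $q_1,\ldots,q_{j-1}$ were
inserted. By (I1), the root variable of $q_j$ therefore occurs in one of
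$t_0,q_1,\ldots,q_{j-1}$. By (I1) again, it is present once
$q_1^{k_1},\ldots,q_{j-1}^{k_{j-1}}$ have been inserted, so $q_j^{k_j}$ can be
inserted next. By (I2), both final yields consist of the letters of $t_0$ and,
for each $j$, of $k_j$ copies of the terminal letters of $q_j$.
\qed
\end{proof}

\begin{example}\label{ex:main}
Take the productions $S\to YSd\mid\varepsilon$ and $Y\to aYb\mid c$. Let $t_0$
be the parse tree of $\varepsilon$, and let $p$ and $q$ be the pumps with
yields $cSd$ and $aYb$. Inserting $p,q,p,q$ at suitable nodes gives the word
$acb\,acb\,dd$. Lemma~\ref{lem:group} inserts $p^2$, which gives $c^2d^2$, and
then $q^2$, which gives for instance $a^2cb^2\,c\,d^2$. The order matters,
since $Y$ does not occur in $t_0$.
\qed
\end{example}

\section{Constructing the Bounded Language}\label{sec:construct}

Let $\T$ be a finite set of parse trees and pumps. Let $w_1,\ldots,w_m$ list
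the empty word and all words over $\Sigma$ that are factors of yields of
members of $\T$. Put
\[
  C=w_1^*\cdots w_m^* \qquad\text{and}\qquad B(\T)=C^{\,12|\T|}\enspace.
\]
Then $B(\T)$ is an elementary bounded language, computable from $\T$.

An insertion may cut an earlier power in two, as happens to $c^2$ in
Example~\ref{ex:main}. We therefore count factors of powers. A \emph{block} is
a factor of a word in $w_1^*\cup\cdots\cup w_m^*$.

\begin{lemma}\label{lem:block}
Every block belongs to $C^3$. If $xy$ is a product of $h\geq 1$ blocks and $f$
is a block, then $xfy$ is a product of $h+2$ blocks.
\end{lemma}
\begin{proof}
A factor of a power of $w_i$ has the form $g\,w_i^k\,g'$, where $k\geq0$ and
$g,g'$ are factors of $w_i$. Both $g$ and $g'$ are in the list, so $g$, $w_i^k$
and $g'$ all belong to $C$. For the second claim, the cut between $x$ and $y$
splits one of the $h$ blocks into two possibly empty factors. These are blocks,
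and $f$ is one more.
\qed
\end{proof}

\begin{proposition}\label{prop:main}
The yield of any tree built from $\T$ is Parikh-equivalent to a word of
$L\cap B(\T)$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:group} gives a Parikh-equivalent word $w\in L$, obtained from a
parse tree $t_0\in\T$ by inserting $r<|\T|$ powers of pumps in $\T$. The yield
of $t_0$ is a block. By (I2), each of the $r$ steps inserts two blocks $u^k$
and $v^k$ into the yield. By Lem.~\ref{lem:block}, $w$ is a product of $1+4r$
blocks, so $w\in C^{3+12r}$. This set is contained in $B(\T)$ because
$\varepsilon\in C$.
\qed
\end{proof}

By Lem.~\ref{lem:build} and Prop.~\ref{prop:main}, the language $B(\T_G)$
solves Pb.~\ref{pb:main}. Theorem~\ref{th:main} is proved.

\section{Application to the Size of the Bounded Language}\label{sec:size}

Define the \emph{size} of the expression $w_1^*\cdots w_k^*$ as
$\sum_i(1+|w_i|)$. The set $\T_G$ can be doubly exponential in $n$, but it
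suffices to apply Prop.~\ref{prop:main} to a much smaller subset.

\begin{proposition}\label{prop:upper}
Let $s\geq2$ bound the length of the right-hand sides of $G$. Then
Pb.~\ref{pb:main} has a solution of size $2^{O(n|\Sigma|\log s)}$, computable
in time polynomial in this bound and in the size of $G$.
\end{proposition}
\begin{proof}
The yield of a small tree has length at most $N=s^{n+1}$. Call a tree
\emph{thin} if at most one of its leaves carries a variable. The \emph{type} of
a tree consists of its root label, its set of variables, and the Parikh image
of its yield over $\Sigma\cup\X$. Small thin trees have at most
\[
  K=n\,2^n\,(n+1)\,(N+1)^{|\Sigma|}
\]
types. Let $\R\subseteq\T_G$ contain one tree of each type occurring in $\T_G$.

Build a given parse tree from $\T_G$, and then replace the initial tree and
each pump by the member of $\R$ of the same type. By (I1), (I2) and induction
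on the number of insertions, each insertion remains possible and each
intermediate tree keeps its type. So every word of $L$ is Parikh-equivalent to
the yield of a tree built from $\R$, and $B(\R)$ solves Pb.~\ref{pb:main} by
Prop.~\ref{prop:main}. Here $|\R|\leq K$ and $m\leq1+KN^2$. The size of $B(\R)$
is thus at most $12K(1+KN^2)(N+1)=2^{O(n|\Sigma|\log s)}$.

To find $\R$, we compute for $h=0,\ldots,n+1$ a table of thin trees of height
at most $h$, one for each type that such trees have. Table $0$ holds the
one-node trees. To extend table $h$ to table $h+1$, read each right-hand side
from left to right, trying all trees of table $h$ for each occurrence of a
variable. After each symbol, discard the partial choices with more than one
variable leaf. Among those with the same set of variables and the same Parikh
image, keep only one. No type is lost, because sets of variables combine by
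union and Parikh images by addition. At most $K$ partial choices survive each
step, each with $O(N)$ nodes, which gives the time bound. The parse trees and
pumps of the last table form a suitable $\R$.
\qed
\end{proof}

\begin{proposition}\label{prop:lower}
For every even $n\geq 2$ there is a grammar in Chomsky normal form over
$\{a,b\}$, with $n$ variables, for which every solution of Pb.~\ref{pb:main}
has size at least $2^{n/2-2}$.
\end{proposition}
\begin{proof}
Let $j=n/2-1$. Take the productions $X_0\to a$, $Y_0\to b$ and, for
$0\leq i<j$, $X_{i+1}\to X_iY_i$ and $Y_{i+1}\to Y_iX_i$. The initial variable
$X_j$ generates a single word $w$, the prefix of length $2^j$ of the
Thue--Morse word. By Thue's theorem, $w$ has no factor $uuu$ with $u$ non-empty
\cite[Ch.~2]{Lothaire}. A solution $w_1^*\cdots w_k^*$ must contain $w$, and a
factorization $w=w_1^{e_1}\cdots w_k^{e_k}$ has $e_i\leq2$ whenever $w_i$ is
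non-empty. Hence $\sum_i|w_i|\geq2^{j-1}$.
\qed
\end{proof}

For grammars in Chomsky normal form over a fixed alphabet of at least two
letters, the worst-case size of a smallest solution is therefore
$2^{\Theta(n)}$.

\end{document}
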